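# Dynamic Regret of Gradient Methods under the $\ell_1$ Path-Length: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

Coordinatewise analyses of online learning bound the gradients in $\ell_\infty$ and measure the drift of the minimizers by their $\ell_1$ path-length. A learner that sees each loss in full has dynamic regret at most the product of these two quantities. We ask what is lost when it sees only gradients, for losses on $\mathbb R^p$ that are strongly convex and smooth in the Euclidean norm. Online gradient descent loses a factor $\sqrt p$. We prove that, for every fixed condition number $\kappa\ge2$, the optimal factor with one gradient per round is $\Theta(p^{1/4})$. More generally, if the $i$th partial derivative is bounded by $G_i$, the optimal coefficient of the $\ell_1$ path-length is $\Theta\big((\sum_iG_i^4)^{1/4}\big)$. The upper bound is attained by a deterministic coordinatewise method and contains neither logarithms nor the horizon. The lower bound holds for randomized learners. For large $p$, we also show that $\Theta(\sqrt\kappa\log p)$ gradients per round are necessary and sufficient to remove the dimension.

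## 1 Introduction

In round $t$ of online convex optimization [1], a learner plays a point $x_t$ of a convex set $\mathcal X\subset\mathbb R^p$ and pays $f_t(x_t)$. Its dynamic regret against the minimizers $x_t^*=\arg\min_{\mathcal X}f_t$ is
$$\mathbf{Reg}^d_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).$$
Two measures of how far these minimizers travel are
$$D_T^*=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|_2,\qquad C_T^*=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|_1 .$$

Suppose the losses have condition number $\kappa$ and gradients of Euclidean norm at most $G_{\rm E}$. Mokhtari et al. [2] showed that online gradient descent (OGD) has regret $O(\kappa G_{\rm E}D_T^*)$. Zhang et al. [3] used several gradients per round to obtain $O(G_{\rm E}D_T^*)$, together with a squared path-length bound when the gradients at the minimizers are small. Zhao and Zhang [4] added a bound in terms of function variation.

Nazari and Khorram [5] studied the same problem coordinatewise. They assume only $\|\nabla f_t\|_\infty\le G_\infty$, observe that $G_{\rm E}$ can be as large as $\sqrt p\,G_\infty$, and measure drift by $C_T^*$. Their bounds for momentum versions of AdaGrad multiply the path-length $C^*_{T,i}$ of coordinate $i$ by the accumulated gradient norm $\|g_{1:T,i}\|$, which can grow like $\sqrt T$.

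Their setting has an obvious benchmark. By Hölder's inequality, the full-information strategy $x_{t+1}=x_t^*$ of [6] pays at most $G_\infty C_T^*$ after the first round. The Euclidean results give only $\sqrt p\,G_\infty C_T^*$. This raises the question studied here:

> How much of the factor $\sqrt p$ can be saved by a learner that sees one gradient, or $K$ gradients, per round?

Neighboring results do not settle it. The mirror descent bounds of [7] contain additional variation terms. Baby and Wang [8] obtained the nearly optimal rate against arbitrary comparators of given $\ell_1$ path-length, and Li et al. [9] determined the dimension dependence for exp-concave losses, but these rates grow polynomially with $T$. The optimal horizon-free bound of [10], of order $\sqrt p$, concerns a fixed target in Euclidean geometry. Table 1 lists the bounds most relevant to the question.

| Reference | Feedback per round | Regret bound |
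|---|---|---|
| [6] | all of $f_t$ | $O(G_\infty C_T^*)$ |
| [2] | one gradient | $O(\kappa\sqrt p\,G_\infty C_T^*)$ |
| [3] | $O(\kappa)$ gradients | $O(\sqrt p\,G_\infty C_T^*)$ |
| [5] | one gradient | $O\big(\sum_i\lVert g_{1:T,i}\rVert(1+C^*_{T,i})\big)$ |
| [8] | one gradient | $\tilde O\big(p^{1/3}T^{1/3}(C_T^*)^{2/3}+p\big)$ |
| Theorem 2 | one gradient | $O(\sqrt\kappa\,p^{1/4}G_\infty C_T^*)$ |
| Theorem 7 | one gradient | $\Omega\big((p\min\{\kappa,p\})^{1/4}G_\infty C_T^*\big)$ |

*Table 1. Bounds under $\|\nabla f_t\|_\infty\le G_\infty$, with initialization terms omitted.*

**Contributions.** We give a method with one gradient per round and regret $O(\sqrt\kappa\,\max_t\|\nabla f_t(x_t)\|_4\,C_T^*)$. We prove that the $\ell_4$ norm is optimal for every vector of coordinatewise gradient bounds, and that OGD does lose $\sqrt p$. For $K$ gradients per round, we show that the optimal coefficient of $G_\infty C_T^*$ is $1+p^{1/4}e^{-\Theta(K/\sqrt\kappa)}$, up to factors polynomial in $\kappa$.

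**Outline.** Section 2 fixes notation. Section 3 presents the method and its analysis, and Section 4 extends it to several gradients. Section 5 contains the lower bounds, and Section 6 concludes. Auxiliary proofs are in the Appendix.

## 2 Mathematical Preliminaries and Notations

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal X}$ for the Euclidean projection and $e_i$ for the $i$th basis vector. Also, $a_+=\max\{a,0\}$ and $\operatorname{clip}(a)=\max\{-1,\min\{1,a\}\}$. The set $\mathcal X$ is nonempty, compact and convex. A differentiable function $f$ is $\lambda$-strongly convex and $L$-smooth on $\mathcal X$ if
$$\tfrac\lambda2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2\qquad(x,y\in\mathcal X).$$
Throughout, $\kappa=L/\lambda\ge2$. For the upper bounds this loses no generality, since $L$ may be increased.

### 2.2 Review of Gradient Steps

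Let $f$ be as above, with minimizer $x^*$ over $\mathcal X$, and let $x\in\mathcal X$. We use two known ways to compute a point $y$ with
$$\|y-x^*\|\le\rho\|x-x^*\|,\qquad 0<\rho<1.\tag{1}$$

First, $y=\Pi_{\mathcal X}(x-\nabla f(x)/L)$ satisfies (1) with $\rho^2=(\kappa-1)/(\kappa+1)$ [3, Lemma 5].

Second, the accelerated gradient method of [11, Section 3.3] makes $k$ queries in $\mathcal X$, the first at $x$, and returns $y\in\mathcal X$ with $f(y)-f(x^*)\le2L\|x-x^*\|^2/k^2$. By strong convexity, $K_0=\lceil4\sqrt\kappa\rceil$ queries halve the distance to $x^*$. With restarts, $K\ge K_0$ queries give (1) with $\rho=2^{-\lfloor K/K_0\rfloor}$.

## 3 The Threshold Gradient Method

We work under the following conditions.

**Assumption 1.** Every $f_t$ is $\lambda$-strongly convex and $L$-smooth on $\mathcal X$.

**Assumption 2.** There is a vector $\mathbf G\in(0,\infty)^p$ with $|\partial_if_t(x)|\le G_i$ for all $i$, $t$ and $x\in\mathcal X$.

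The assumption of [5] is the case $\mathbf G=G_\infty\mathbf 1$, for which $\|\mathbf G\|_4=p^{1/4}G_\infty$.

The method runs one *scalar learner* per coordinate. Define
$$\Phi(s)=s_++\tfrac18(1-|s|)_+^4 .$$
This function is nonnegative, nondecreasing and twice continuously differentiable. It vanishes for $s\le-1$, and
$$\Phi''(s)=\tfrac32(1-|s|)_+^2,\qquad\Phi(s)=s+\Phi(-s).\tag{2}$$
The scalar learner keeps a function $s_t:\mathbb R\to[-1,1]$, where $s_t(v)$ records the evidence that the target exceeds the threshold $v$. It starts from $s_1(v)=\operatorname{sign}(z_1-v)$. In round $t$ it predicts $z_t$, receives $(h_t,y_t,\sigma_t)$ with $\sigma_t>0$, and updates:
$$z_t=\int_{\mathbb R}\big(\Phi'(s_t(v))-\mathbb 1\{v<0\}\big)\,dv,\qquad s_{t+1}(v)=\operatorname{clip}\Big(s_t(v)-h_t-\frac{v-y_t}{\sigma_t}\Big).\tag{3}$$
The function $s_t$ is piecewise linear with $O(t)$ pieces, so (3) can be evaluated exactly.

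The function $-s_t$ is the derivative of a one-dimensional work function. Thus $z_t$ is the mean action of the Randomly Biased Greedy algorithm of Andrew et al. [12], with their uniform bias replaced by one of density $\Phi''$. The functional Steiner point of [13] is closely related. The change of density yields the fourth powers in the next lemma, which is proved in the Appendix.

**Lemma 1.** *Suppose $|h_t|\le1/8$ for all $t$, and put $\sigma_0=0$. For all $u_1,\dots,u_T\in\mathbb R$,*
$$\sum_{t=1}^Th_t(z_t-u_t)\le|z_1-u_1|+\sum_{t=2}^T|u_t-u_{t-1}|+\sum_{t=1}^T\frac{(u_t-y_t)^2}{2\sigma_t}+\sum_{t=1}^Th_t^4\,(48\sigma_t+122\sigma_{t-1}).$$

The lemma expresses the same trade-off as the rate in [8], but it allows the curvature $1/\sigma_t$ to vary arbitrarily. We will choose $\sigma_t$ in proportion to the length of a gradient step.

Fix $\rho\in(0,1)$. Define the norm
$$N(g)=\max\{\|g\|_\infty,\sqrt\rho\,\|g\|_4\},$$
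and let $N_*$ be its dual. To keep the iterates feasible we use the device of Cutkosky and Orabona [14]. The function $z\mapsto\min_{x\in\mathcal X}N_*(z-x)$ is convex, is $1$-Lipschitz for $N_*$, and vanishes on $\mathcal X$. Hence, if $x_t$ attains this minimum for $z=z_t$, any subgradient $\nu_t$ at $z_t$ satisfies
$$N(\nu_t)\le1,\qquad\langle\nu_t,z_t-x\rangle\ge N_*(z_t-x_t)\quad(x\in\mathcal X).\tag{4}$$

**Algorithm 1: Threshold Gradient.**
*Input:* $x_1\in\mathcal X$ and a rule satisfying (1) with parameter $\rho$. Put $\alpha=\sqrt{1-\rho^2}/300$, and start the $i$th scalar learner at $x_{1,i}$. In round $t$:

1. Collect the scalar predictions in $z_t\in\mathbb R^p$. Play $x_t\in\arg\min_{x\in\mathcal X}N_*(z_t-x)$, and choose $\nu_t$ as in (4).
2. Observe $g_t=\nabla f_t(x_t)$. Apply the rule to $f_t$ and $x_t$ to obtain $y_t$, and put $d_t=x_t-y_t$.
3. If $d_t=0$, leave the scalar learners unchanged. Otherwise send $(h_{t,i},y_{t,i},\sigma_t)$ to learner $i$, where
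$$h_t=\alpha\Big(\frac{g_t}{N(g_t)}+\frac{d_t}{\|d_t\|}+2\nu_t\Big),\qquad\sigma_t=\frac{\rho^2\|d_t\|}{\alpha(1-\rho^2)}.$$

The algorithm needs no knowledge of $T$, $\mathbf G$ or $C_T^*$.

**Theorem 2.** *Under Assumption 1, Algorithm 1 satisfies*
$$\mathbf{Reg}_T^d\le\frac{300}{\sqrt{1-\rho^2}}\,\max_{t\le T}N(g_t)\,\big(C_T^*+\|x_1-x_1^*\|_1\big).\tag{5}$$
*In particular, with $y_t=\Pi_{\mathcal X}(x_t-g_t/L)$ it uses one gradient per round, and*
$$\mathbf{Reg}_T^d\le300\sqrt\kappa\,\max_{t\le T}\|g_t\|_4\,\big(C_T^*+\|x_1-x_1^*\|_1\big).$$

*Proof.* Put $P=C_T^*+\|x_1-x_1^*\|_1$. By (1), $d_t=0$ if and only if $x_t=x_t^*$. Such rounds have no regret and cause no update, and deleting them does not increase $P$. We may therefore assume $d_t\ne0$ in every round, which also gives $g_t\ne0$.

Let $a_t=g_t/N(g_t)+d_t/\|d_t\|$. Since $N\le\|\cdot\|$, we have $N(a_t)\le2$ and $N(h_t)\le4\alpha$. Consequently $\|h_t\|_\infty\le1/8$ and $\|h_t\|_4^4\le256\alpha^4/\rho^2$. Apply Lemma 1 in coordinate $i$ with $u_t=x_{t,i}^*$, and sum over $i$:
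$$\begin{aligned}\sum_t\langle h_t,z_t-x_t^*\rangle&\le P+\sum_t\frac{\|y_t-x_t^*\|^2}{2\sigma_t}+\frac{170\cdot256\,\alpha^4}{\rho^2}\sum_t\sigma_t\\&\le P+\sum_t\Big(\frac{\|y_t-x_t^*\|^2}{2\sigma_t}+\frac\alpha2\|d_t\|\Big).\end{aligned}\tag{6}$$
The second step uses $170\cdot256/300^2<1/2$.

We now bound the left side from below. By (4) and $N(a_t)\le2$,
$$\langle a_t,z_t-x_t\rangle+2\langle\nu_t,z_t-x_t^*\rangle\ge0 .$$
Hence $\langle h_t,z_t-x_t^*\rangle\ge\alpha\langle a_t,x_t-x_t^*\rangle$. Moreover, by (1),
$$2\langle d_t,x_t-x_t^*\rangle=\|d_t\|^2+\|x_t-x_t^*\|^2-\|y_t-x_t^*\|^2\ge\|d_t\|^2+\frac{1-\rho^2}{\rho^2}\|y_t-x_t^*\|^2 .$$
Together with the convexity of $f_t$, these two inequalities give
$$\langle h_t,z_t-x_t^*\rangle\ge\alpha\,\frac{f_t(x_t)-f_t(x_t^*)}{N(g_t)}+\frac{\|y_t-x_t^*\|^2}{2\sigma_t}+\frac\alpha2\|d_t\| .$$
The last two terms cancel the sum on the right side of (6). What remains is
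$$\sum_t\frac{f_t(x_t)-f_t(x_t^*)}{N(g_t)}\le\frac P\alpha .$$
All summands are nonnegative, so (5) follows. For a single projected step, $1-\rho^2=2/(\kappa+1)\ge1/\kappa$, and $N\le\|\cdot\|_4$. ∎

**Remark 3.** When a bounded number of coordinates of the minimizer change in each round, $C_T^*$ and $D_T^*$ have the same order. Theorem 2 then replaces $\kappa\max_t\|g_t\|_2$ in the Euclidean bound by $\sqrt\kappa\max_t\|g_t\|_4$. For dense changes the Euclidean bound can be the smaller one.

## 4 Multiple Threshold Gradient

A *$K$-query learner* may, in round $t$, request the value and gradient of $f_t$ at $K$ adaptively chosen points of $\mathcal X$. The first of these points is its action $x_t$.

Let $A_K(\mathbf G,\kappa)$ be the infimum of all $A\ge0$ with the following property. On every $\mathcal X\subset\mathbb R^p$, some $K$-query learner achieves
$$\mathbb E\,\mathbf{Reg}_T^d\le A\,C_T^*+o(T)$$
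uniformly over all fixed loss sequences satisfying Assumptions 1 and 2. The learner may be randomized and may know $\mathcal X,\lambda,L,\mathbf G$ and $T$. The $o(T)$ term may depend on $\mathcal X,\lambda,L$ and $\mathbf G$.

**Theorem 4.** *For every $K\ge1$ we have $A_K(\mathbf G,\kappa)\le300\sqrt\kappa\,\|\mathbf G\|_4$. For $K\ge K_0=\lceil4\sqrt\kappa\rceil$,*
$$A_K(\mathbf G,\kappa)\le350\max\big\{\|\mathbf G\|_\infty,\ 2^{-\lfloor K/K_0\rfloor/2}\|\mathbf G\|_4\big\}.$$

*Proof.* The first claim follows from Theorem 2. For the second, run Algorithm 1 with the restarted accelerated rule of Section 2.2. Then $\rho=2^{-\lfloor K/K_0\rfloor}\le1/2$, so $300/\sqrt{1-\rho^2}\le350$ in (5). ∎

## 5 Lower Bounds

We begin with the elementary bound
$$A_K(\mathbf G,\kappa)\ge\|\mathbf G\|_\infty/4.\tag{7}$$
To see it, take $\mathcal X=[-\varepsilon,\varepsilon]e_i$ with $\varepsilon=G_i/(4\lambda)$, independent uniform signs $b_t$, and
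$$f_t(x)=\tfrac\lambda2\|x-\varepsilon b_te_i\|^2-\tfrac12G_ib_tx_i .$$
Each round has expected regret at least $G_i\varepsilon/2$ and adds at most $2\varepsilon$ to $C_T^*$.

For the main construction, the minimizer has a dense part and a sparse part. The dense part is a vertex of a rotated box and changes rarely. The sparse part changes in every round, at small $\ell_1$ cost, and prevents the curvature of the loss from revealing the dense part. The rotation uses Hadamard matrices, as in the chasing lower bounds of [15]. The sparse part is a randomly placed version of Nesterov's chain [16], with flat regions as in [17]. Put
$$M=11K^2e^{3(K-1)/\sqrt\kappa}.$$

**Lemma 5.** *Let $(B_k)$ be a nonempty family of disjoint sets of coordinates whose sizes $p_k$ are powers of two, with $\sum_kp_k\le p/2$. Suppose $G_i\ge\gamma_k>0$ for $i\in B_k$. For all $a_k>0$ and all integers $1\le n_k\le\min\{p_k,\,p/(8K^2M)\}$,*
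$$A_K(\mathbf G,\kappa)\ge\frac18\cdot\frac{\sum_k\gamma_kp_ka_k/\sqrt{n_k}}{M\kappa^{-1/2}\big(\sum_kp_ka_k^2\big)^{1/2}+\sum_kp_ka_k/n_k}.\tag{8}$$

The proof is in the Appendix.

**Remark 6.** The two terms in the denominator of (8) are the $\ell_1$ speeds of the sparse and dense parts. For one block of size about $p$, and constant $K$ and $\kappa$, they balance at $n\approx\sqrt p$. The ratio then has order $\sqrt n=p^{1/4}$.

**Theorem 7.** *For all $p$, $K$, $\mathbf G$ and $\kappa\ge2$,*
$$A_K(\mathbf G,\kappa)\ge\frac{e^{-3(K-1)/(2\sqrt\kappa)}}{250K^2}\,\|\mathbf G\|_4 .$$
*Moreover, $A_1(G_\infty\mathbf 1,\kappa)\ge\frac1{250}(p\min\{\kappa,p\})^{1/4}G_\infty$.*

*Proof.* Both (7) and (8) are homogeneous in $\mathbf G$. We may therefore normalize $\|\mathbf G\|_4=1$ and order the coordinates so that $G_1\ge\dots\ge G_p$. Put $\omega=1/(32K^2M)$. Since $13\sqrt{352}<250$, the first claim follows once we show $A_K\ge\sqrt\omega/13$.

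If $G_1^2\ge\omega$, this follows from (7). Otherwise $1\le pG_1^4<p\omega^2$, so $p\ge4$. Choose $k^*$ with $2^{k^*+2}\le p<2^{k^*+3}$. For $0\le k\le k^*$ set
$$B_k=\{2^k,\dots,2^{k+1}-1\},\qquad p_k=2^k,\qquad\gamma_k=G_{2^{k+1}} .$$
For $k<k^*$, the indices in $[2^{k+1},2^{k+2})$ contribute at most $2p_k\gamma_k^4$ to $\sum_iG_i^4$. The indices from $2^{k^*+1}$ onward contribute at most $6p_{k^*}\gamma_{k^*}^4$. As $G_1^4<1/7$, we obtain $\sum_kp_k\gamma_k^4\ge1/7$.

Discard the blocks with $p_k\gamma_k^2<1/8$. They contribute at most $\sum_k1/(64p_k)\le1/32$ to this sum. The remaining blocks therefore satisfy
$$Z:=\sum_kp_k\gamma_k^4\ge\tfrac17-\tfrac1{32}\ge\tfrac19 .$$
For these blocks take $a_k=\gamma_k^2$ and $n_k=\lceil\omega/\gamma_k^2\rceil$. Since $\gamma_k^2<\omega$ and $p_k\le p/4$,
$$n_k\le2\omega/\gamma_k^2\le16\omega p_k\le\min\{p_k,\,p/(8K^2M)\},$$
so Lemma 5 applies. The numerator in (8) is at least $Z/\sqrt{2\omega}$. The denominator is at most
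$$M\sqrt Z+\frac Z\omega\le Z\Big(3M+\frac1\omega\Big)\le\frac{35Z}{32\omega}.$$
Hence $A_K\ge\frac4{35}\sqrt{\omega/2}\ge\sqrt\omega/13$.

For the second claim, $K=1$ and $M=11$. Put $Q=\sqrt{p\min\{\kappa,p\}}$. If $Q<88$, use (7). Otherwise take a single block with $p/4<p_1\le p/2$ and $n=\lfloor Q/88\rfloor\ge Q/176$. Then (8) gives
$$A_1\ge\frac{G_\infty\sqrt n}{8\,(1+22n/\sqrt{\kappa p})}\ge\frac{G_\infty\sqrt n}{10}\ge\frac{G_\infty\sqrt Q}{250}.\qquad∎$$

Theorems 4 and 7 answer the question posed in the introduction.

**Corollary 8.** *With one gradient per round,*
$$\tfrac1{250}\|\mathbf G\|_4\le A_1(\mathbf G,\kappa)\le300\sqrt\kappa\,\|\mathbf G\|_4 .$$
*For $\mathbf G=G_\infty\mathbf 1$ and $p\ge2$, the choice $K=K_0\lceil\frac12\log_2p\rceil$ gives $A_K\le350G_\infty$. Conversely, $A_K\le BG_\infty$ requires*
$$K\ge\frac25\sqrt\kappa\,\ln\frac{p^{1/4}}{250B\kappa}.$$
*For fixed $B$ and $\kappa\le p^{1/5}$, the right side is $\Omega(\sqrt\kappa\log p)$ as $p\to\infty$.*

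*Proof.* Only the converse needs an argument. Since $K^2\le\kappa e^{K/\sqrt\kappa}$, Theorem 7 gives $B\ge p^{1/4}e^{-5K/(2\sqrt\kappa)}/(250\kappa)$. Now take logarithms. ∎

Finally, no sharper analysis of OGD can match Theorem 2. The proof of this fact is in the Appendix.

**Proposition 9.** *Let $p\ge2$, $\mathbf G=G_\infty\mathbf 1$ and $0<\eta\le1/L$. There are a domain and losses satisfying Assumptions 1 and 2, with $C_T^*=\Theta(T)$, on which OGD with stepsize $\eta$ and $x_1=0$ has*
$$\mathbf{Reg}_T^d\ge\tfrac1{20}\sqrt{p-1}\,G_\infty C_T^*-O(1).$$

## 6 Conclusion

For strongly convex and smooth losses with one gradient per round, the $\ell_1$ path-length pairs with the $\ell_4$ norm of the gradient. Under an $\ell_\infty$ gradient bound, the optimal dimension factor is therefore $p^{1/4}$, and for large $p$ removing it takes $\Theta(\sqrt\kappa\log p)$ gradients per round.

The one-gradient result is tight in $p$ and $\mathbf G$, but not in $\kappa$. For $\mathbf G=G_\infty\mathbf 1$ and $\kappa\le p$, our bounds leave the exponent of $\kappa$ between $1/4$ and $1/2$. The lower bounds also concern the worst domain, so particular domains may admit smaller coefficients.

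## Appendix

### Details of Section 3

**Lemma 10.** *Let $E(s,h,r)=\Phi(s-h-r)-\Phi(s)+h\Phi'(s)$. For $|s|\le1$, $|h|\le1/8$ and $r>0$,*
$$E(s,h,r)\le61h^4\,\mathbb 1\{|s|<1\}+h^2\min\{1,(12h^2/r)^2\}.$$

*Proof.* Put $\delta=|h|$ and $\zeta=\min\{1,1+s\}$. If $\delta=0$, then $E\le0$, so assume $\delta>0$. By (2) and Taylor's theorem,
$$E\le\tfrac34\delta^2(\zeta+\delta)^2-\int_0^r\Phi'(s-h-a)\,da.\tag{9}$$

*Case $\zeta\ge8\delta$.* The first term in (9) is at most $\delta^2\zeta^2$. Let $b=\zeta-\delta\ge7\zeta/8$. Monotonicity of $\Phi'$ gives
$$\Phi'(s-h-a)\ge\Phi'(b-a-1)=\tfrac12(b-a)_+^3 .$$
The integral in (9) is thus at least $\frac18\big(b^4-(b-r)_+^4\big)\ge\frac18b^3\min\{r,b\}$. It follows that
$$E\le\delta^2\zeta^2-\tfrac1{12}\zeta^3\min\{r,\tfrac78\zeta\}.$$
Since $\frac7{96}\zeta^2\ge\delta^2$, the right side is positive only if $\zeta r<12\delta^2$. In that event, $E\le\delta^2\zeta^2\le\delta^2\min\{1,(12\delta^2/r)^2\}$.

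*Case $0<\zeta<8\delta$.* Here $|s|<1$, and (9) gives $E\le\frac34\cdot81\,\delta^4\le61\delta^4$.

*Case $\zeta=0$.* Here $s=-1$ and $E\le\frac18(\delta-r)_+^4$. This bound vanishes for $r\ge\delta$. For $r<\delta$ it is at most $\delta^4\le\delta^2\min\{1,(12\delta^2/r)^2\}$. ∎

#### Proof of Lemma 1

By induction, $s_t$ is nonincreasing, equals $1$ far to the left and equals $-1$ far to the right. For $t\ge2$ it is obtained by clipping a function that decreases at rate at least $1/\sigma_{t-1}$. Hence, for all $t\ge1$, the set $\{v:|s_t(v)|<1\}$ has length at most $2\sigma_{t-1}$.

Define the potential
$$\Psi_t(u)=\int_{\mathbb R}\big(\Phi(s_t(v))-s_t(v)\mathbb 1\{v<u\}\big)\,dv .$$
By (2), the integrand equals $\Phi(-s_t(v))$ for $v<u$ and $\Phi(s_t(v))$ otherwise. It is therefore nonnegative and compactly supported. Also, $\Psi_1(u)=|z_1-u|$, and $\Psi_t$ is $1$-Lipschitz because $|s_t|\le1$.

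Fix a round and drop the index $t$ from $s,h,y,\sigma,z,u$. Write $s=s(v)$ and $r=(v-y)/\sigma$. Clipping a number $a$ increases neither $\Phi(a)$ nor $\Phi(-a)$, so
$$\Psi_{t+1}(u)-\Psi_t(u)\le\int\big(\Phi(s-h-r)-\Phi(s)+(h+r)\mathbb 1\{v<u\}\big)\,dv .$$
We also have the identities
$$\int(h+r)\big(\mathbb 1\{v<u\}-\mathbb 1\{v<y\}\big)\,dv=h(u-y)+\frac{(u-y)^2}{2\sigma},$$
$$z-y=\int\big(\Phi'(s)-\mathbb 1\{v<y\}\big)\,dv .$$
Combining the three displays gives
$$h(z-u)+\Psi_{t+1}(u)-\Psi_t(u)\le\frac{(u-y)^2}{2\sigma}+\int\big(E(s,h,r)+r\mathbb 1\{r<0\}\big)\,dv .$$
For $r<0$, (2) shows that the last integrand equals $E(-s,-h,-r)$. Lemma 10 thus applies on both sides of $y$. It bounds the integral by
$$61h^4\cdot2\sigma_{t-1}+2\sigma_t\int_0^\infty h^2\min\{1,(12h^2/r)^2\}\,dr=h^4(122\sigma_{t-1}+48\sigma_t).$$
Now sum over $t$. The properties of $\Psi_t$ listed above give
$$\sum_{t=1}^T\big(\Psi_t(u_t)-\Psi_{t+1}(u_t)\big)\le|z_1-u_1|+\sum_{t=2}^T|u_t-u_{t-1}|,$$
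which completes the proof. ∎

### Details of Section 5

#### Proof of Lemma 5

Put
$$\Delta^2=\sum_kp_ka_k^2,\qquad\tau=\Delta/\sqrt\kappa,\qquad c=(\kappa-1)/4\ge\kappa/8 .$$

*The domain.* Choose $n_k$ orthogonal vectors $H_{k,1},\dots,H_{k,n_k}$ with entries $\pm1$ on $B_k$ and zero elsewhere, using a Hadamard matrix of order $p_k$. Extend $H_{k,t}$ periodically to all $t\ge1$. Let
$$\mathcal W=\Big\{\sum_k\frac{a_k}{\sqrt{n_k}}\sum_{j=1}^{n_k}\xi_{k,j}H_{k,j}:\ |\xi_{k,j}|\le1\Big\}.$$
Points of $\mathcal W$ have norm at most $\Delta$, with equality at the vertices. By Cauchy–Schwarz, their restriction to $B_k$ has $\ell_1$ norm at most $p_ka_k$.

The hypothesis on $n_k$ implies $p\ge2K$. Outside the blocks we can therefore choose disjoint sets $I_1,\dots,I_K$, each of size $\lfloor p/(2K)\rfloor\ge p/(4K)$. Let $\mathcal S$ be the set of nonnegative vectors supported on $\bigcup_lI_l$ with $\ell_1$ norm at most $M\tau$. Set $\mathcal X=\mathcal W+\mathcal S$.

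*The chain.* Let $F_K=\kappa\tau$ and $m_K=3\tau+F_K/c$. Define, backwards in $l$,
$$F_{l-1}=F_l+m_l\quad(1\le l\le K),\qquad m_l=m_{l+1}+\tau+F_l/c\quad(1\le l<K).$$
Then $m_K\le11\tau$ and $m_l\le m_{l+1}+9\tau+\frac8\kappa\sum_{j>l}m_j$.

Let $\theta=e^{3/\sqrt\kappa}$, which satisfies $(\theta-1)^2\ge9\theta/\kappa$. We claim that $m_{K+1-j}\le11\tau j\theta^{j-1}$. This holds for $j=1$, and the induction step is
$$\frac{m_{K-j}}{11\tau}\le j\theta^{j-1}+1+\frac8\kappa\cdot\frac{j\theta^j}{\theta-1}\le j\theta^j+1\le(j+1)\theta^j .$$
In particular, $\sum_lm_l\le M\tau$.

*The losses.* Draw independent uniform signs $b_{k,t}$ for all $k$ and all $t\ge1$. For each $k$, divide time into consecutive epochs of $n_k$ rounds, and let $\mathcal E_k(t)$ be the epoch containing $t$. The vector
$$w_t=\sum_k\frac{a_k}{\sqrt{n_k}}\sum_{t'\in\mathcal E_k(t)}b_{k,t'}H_{k,t'}$$
is a vertex of $\mathcal W$. In every round, draw fresh independent uniform indices $J_l\in I_l$, and define
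$$q_t(x)=\frac12\|x\|^2-F_0x_{J_1}+\frac c2\sum_{l=1}^{K-1}(x_{J_l}-x_{J_{l+1}}-\tau)_+^2+\frac c2\Big(x_{J_K}-\frac\tau{\Delta^2}\langle w_t,x\rangle-2\tau\Big)_+^2,$$
$$f_t(x)=\lambda q_t(x)-\frac12\sum_k\gamma_kb_{k,t}\langle H_{k,t},x\rangle .$$
Call the $K$ positive parts in $q_t$ its *links*, numbered $1,\dots,K$.

The squares of the linear forms in the links sum to at most $4\|x\|^2$. Hence $q_t$ is $1$-strongly convex and $(1+4c)$-smooth. As $1+4c=\kappa$, Assumption 1 holds.

Multiplying all $a_k$ by a common factor leaves (8) unchanged and multiplies $\max_{\mathcal X}\|\nabla q_t\|_\infty$ by that factor. We may thus assume $\lambda\|\nabla q_t\|_\infty\le\frac12\min_iG_i$ on $\mathcal X$ for every outcome of the draws. Then Assumption 2 holds.

Consider the point $w_t+\sum_lm_le_{J_l}\in\mathcal X$. There, link $l$ equals $F_l/c$, so
$$\nabla q_t=\sum_l(m_l+F_l-F_{l-1})e_{J_l}+(1-F_K\tau/\Delta^2)\,w_t=0 .$$
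The same point minimizes the linear function $f_t-\lambda q_t$ over $\mathcal X$, so it is $x_t^*$. Its restriction to $B_k$ changes at most $T/n_k$ times. Therefore
$$C_T^*\le2T\Big(M\tau+\sum_kp_ka_k/n_k\Big).\tag{10}$$
Let $\xi_{k,t}=\sqrt{n_k}\,\langle H_{k,t},x_t\rangle/(p_ka_k)\in[-1,1]$. Since $q_t(x_t)\ge q_t(x_t^*)$,
$$f_t(x_t)-f_t(x_t^*)\ge\frac12\sum_k\frac{\gamma_kp_ka_k}{\sqrt{n_k}}\,(1-b_{k,t}\xi_{k,t}).\tag{11}$$

*What the queries reveal.* Call the $j$th query $x$ of a round *lucky* if $x_{J_l}>\tau$ for some $l\ge j$. If it is not lucky, then links $j,\dots,K$ vanish at $x$, because all $x_{J_l}\ge0$ and $|\langle w_t,x\rangle|\le\Delta^2$. The returned value and gradient are then determined by $x$, the indices $J_1,\dots,J_j$ and the current signs $(b_{k,t})_k$.

Condition on the learner's randomness, on all signs and on the indices of earlier rounds. As long as no query of the current round has been lucky, the $j$th query agrees with a fixed $\mathcal X$-valued function of $J_1,\dots,J_{j-1}$. A point of $\mathcal X$ has at most $M$ coordinates in $\bigcup_lI_l$ that exceed $\tau$. The indices $J_j,\dots,J_K$ are independent of $J_1,\dots,J_{j-1}$, and each takes any given value with probability at most $4K/p$. So query $j$ is the first lucky one of the round with probability at most $4KM/p$. A round therefore contains a lucky query with probability at most $4K^2M/p$.

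*The regret.* Fix $k$ and $t$. Let $\Omega$ be the event that no lucky query occurs in the rounds of $\mathcal E_k(t)$ before $t$. Then
$$\Pr(\Omega)\ge1-4n_kK^2M/p\ge\tfrac12 .$$
Now flip the single sign $b_{k,t}$. This changes no loss before the epoch. On $\Omega$, induction over the queries shows that it also changes no query or answer within the epoch before round $t$. The flip therefore preserves $\Omega$, and on $\Omega$ it preserves $x_t$. Hence $\mathbb E[b_{k,t}\xi_{k,t}\mathbb 1_\Omega]=0$.

Since $1-b_{k,t}\xi_{k,t}\ge0$ always, it follows that $\mathbb E[1-b_{k,t}\xi_{k,t}]\ge1/2$. By (11),
$$\mathbb E\,\mathbf{Reg}_T^d\ge\frac T4\sum_k\frac{\gamma_kp_ka_k}{\sqrt{n_k}} .$$
The losses were drawn independently of the learner, so some fixed sequence forces at least this expected regret. Comparing with (10) and letting $T\to\infty$ proves (8). ∎

#### Proof of Proposition 9

Let $v=(0,1,\dots,1)/\sqrt{p-1}$ and $\varepsilon=G_\infty/(5\lambda)$, and take
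$$\mathcal X=\{ae_1+bv:\ |a|\le\varepsilon,\ 0\le b\le\varepsilon\}.$$
Time is divided into phases. Each phase has a direction $e\in\{e_1,-e_1\}$, and the direction alternates between phases. Within a phase, with $u=\varepsilon e$, the losses come in pairs:
$$\tfrac\lambda2\|x-u\|^2+\tfrac\lambda4\langle e+v,x-u\rangle^2,\qquad\tfrac\lambda2\|x-u\|^2+\tfrac12G_\infty\sqrt{p-1}\,\langle v,x\rangle .$$
Both are minimized over $\mathcal X$ at $u$, and both have Hessian between $\lambda I$ and $2\lambda I$. Both satisfy Assumption 2, because $\|x-u\|\le\sqrt5\,\varepsilon$ on $\mathcal X$.

Suppose a pair starts at $u-\delta e$ with $0\le\delta\le2\varepsilon$. The first step of OGD leads to
$$u-(1-\tfrac32\eta\lambda)\,\delta e+\tfrac12\eta\lambda\delta\,v\in\mathcal X .$$
The second round then has regret at least $\frac14G_\infty\sqrt{p-1}\,\eta\lambda\delta$. Its projected step returns the $v$-component to zero, since $\lambda\delta\le G_\infty$. Altogether the pair multiplies $\delta$ by $(1-\frac32\eta\lambda)(1-\eta\lambda)$, and so decreases it by at most $\frac52\eta\lambda\delta$. The regret of the pair is thus at least $\frac1{10}G_\infty\sqrt{p-1}$ times the decrease of $\delta$.

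End a phase after the first pair that leaves $\delta\le\varepsilon/2$. Phases then have length bounded independently of $T$. Each phase after the first starts with $\delta\ge3\varepsilon/2$ and adds exactly $2\varepsilon$ to $C_T^*$. If completed, it has regret at least $\frac1{10}G_\infty\sqrt{p-1}\,\varepsilon$. Summing over the phases proves the claim. ∎
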